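\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}:\ }

\begin{document}

\title{Penalized additive $B$-spline regression under concurvity:\\ pointwise minimax rates on and near a curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a component of an additive model can be recovered when the covariates lie on or near a curve. The targets are differences of point values, the number of covariates is fixed, and the components belong to a Sobolev ball of integer order $m\ge2$. One penalized spline estimator, tuned without reference to the design, attains the minimax rate for every design. For two smooth periodic covariates, each with one nondegenerate maximum and minimum per cycle, this rate is governed by a circle diffeomorphism. We find its upper exponent when the rotation number is Diophantine, and its exact order when the rotation number is rational with periodic points of finite order. In these cases the univariate rate is never attained. Yet for any two such covariates and almost every phase lag, the exponent is the univariate one. When covariates with exact concurvity and marginal densities bounded below are blurred by uniform noise of size $\delta$, the price is an additive term of order $1/(1+n\delta^2)$. Near a monotone curve, when this term dominates and tends to zero, the errors of the components have Brownian limits that sum to zero.
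\end{abstract}

{\it key words:} Additive model; Concurvity; Minimax rate; Penalized spline; Rotation number.

\section{Introduction}
An additive model describes a response by
$$
y_i=f_1(x_{i1})+\cdots+f_D(x_{iD})+\varepsilon_i,\qquad i=1,\ldots,n,
$$
and its appeal is that each $f_j$ can be inspected separately. The main threat to such inspection is concurvity, a nonlinear dependence among the covariates (Buja et al. (1989)). It is common when the covariates follow a trend or a season (Ramsay et al. (2003)). This paper asks how much accuracy is lost to it.

Stone (1985) proved that the components can be estimated at the univariate rate if the joint density is bounded away from zero and infinity. Mammen et al. (1999) and Horowitz et al. (2006) obtained estimators that behave as if the other components were known. Joint densities are assumed in these works, and also in van de Geer and Muro (2014) and Ferrere et al. (2026). Wahl (2014) needs only that the maximal correlation $\rho_0$ is less than one, and his bounds contain the factor $1/(1-\rho_0^2)$.

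Yoshida and Naito (2011) considered penalized splines with $D=2$. They stated that the two fitted components are asymptotically independent, each behaving like a univariate fit. Their argument treats the cross-product matrix of the two $B$-spline bases as a band matrix. This fails for a positive joint density, because it requires the observations to lie within a few knot spacings of the diagonal. We use none of their results, but we take up the question that their argument raises: what happens when the design does concentrate on a curve?

Our main result concerns two periodic covariates, each rising and falling once per cycle. There is no joint density, and in the cases treated the maximal correlation is one, so the results above do not apply. Start from a time in the cycle, move to the other time with the same value of the first covariate, and then do the same with the second. This defines a circle diffeomorphism. For Sobolev smoothness $m$ and $s=m-1/2$, we show that the pointwise minimax risk has exponent
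$$
\frac{2s}{2s+\tau}.
$$
If the rotation number is irrational of finite Diophantine type, $\tau$ is that type, and the exponent describes the slowest subsequence of sample sizes. If it is rational and the periodic points have finite order, $\tau$ measures their degeneracy. The univariate value is $\tau=1$, and it occurs for almost every phase lag. For hyperbolic periodic points and for badly approximable rotation numbers, the loss is exactly one factor $\log n$. We also treat designs blurred by noise, for any fixed $D$, and obtain the limit distribution in a range that includes banded designs.

The circle map is classical in the Dirichlet problem for the wave equation. See Bourgin and Duffin (1939), John (1941) and Arnold (1961) for uniqueness and small divisors, and Dyatlov et al. (2021) for the hyperbolic case. The closest statistical work is Johnstone and Raimondo (2004), where Diophantine approximation determines the rates of boxcar deconvolution. Our problem is not diagonal in the Fourier basis, even for sinusoids. Near a maximum of a covariate, a smooth function of that covariate varies very slowly in time, and this effect is what restores the univariate exponent. To our knowledge, the rates below are new.

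Section 2 defines the estimator and the designs. Section 3 states the results, and Section 4 works out examples. Section 5 discusses their limits. All proofs are in the Appendix.

\section{Model setting}

\subsection{Additive spline model}
Fix integers $D\ge1$ and $m\ge2$, and a number $\sigma>0$. The pairs $(x_i,\varepsilon_i)$ are independent and identically distributed. The vector $x_i$ has law $\mu$ on $[0,1]^D$, and $E[\varepsilon_i|x_i]=0$, $V[\varepsilon_i|x_i]\le\sigma^2$. For $f=(f_1,\ldots,f_D)$ put
$$
g_f(x)=\sum_{j=1}^Df_j(x_j),\qquad \|f\|_m^2=\sum_{j=1}^D\int_0^1\{f_j^2+(f_j^{(m)})^2\}.
$$
We observe $x_i$ and $y_i=g_f(x_i)+\varepsilon_i$, where $\|f\|_m\le1$. Since constants can be moved between components, we estimate the {\it contrasts}
$$
\theta(f)=f_j(x)-f_j(x'),\qquad x,x'\in J=[1/4,3/4].
$$
The margin around $J$ leaves room for noise in the covariates.

Let $B(x)$ be the vector of $B$-splines of degree $p\ge m$ with knots at the multiples of $1/K_n$, where $K_n\ge n^{1/(2m-1)}$. Let $\Delta_m$ be the $m$th difference matrix. The estimator $\hat f$ minimizes, over $u=(B^\top b_1,\ldots,B^\top b_D)$,
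\begin{equation}\label{pen}
\sum_{i=1}^n\{y_i-g_u(x_i)\}^2+\cP(u,u),\qquad
\cP(u,u)=\sum_{j=1}^D\{K_n^{2m-1}|\Delta_mb_j|^2+K_n^{-1}|b_j|^2\}.
\end{equation}
This is the criterion of Eilers and Marx (1996) with a small ridge term. It is strictly convex, so backfitting converges to $\hat f$ from every initial value.

\subsection{Cyclic designs}
Let $\T=\mathbb R/\mathbb Z$, and let $|x|_\T$ be the distance from $x$ to the nearest integer. A {\it profile} is a $C^\infty$ map from $\T$ onto $J$ with exactly two critical points, both nondegenerate. We call these its {\it turning points}. A {\it cyclic design} is the law of $(\gamma_1(T),\gamma_2(T))$, where $\gamma_1,\gamma_2$ are profiles and $T$ has a density on $\T$ bounded away from zero and infinity.

Let $\iota_j$ exchange the two points at which $\gamma_j$ takes a given value, and fix the turning points of $\gamma_j$. By the Morse lemma it is a smooth involution. The {\it return map}
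$$
\phi=\iota_2\circ\iota_1
$$
is an orientation-preserving diffeomorphism of $\T$. Its rotation number is $\alpha=\lim_i\phi^i(t)/i$, computed from a lift to $\mathbb R$. Let $\Gamma$ be the group generated by $\iota_1$ and $\iota_2$. We define the {\it degree of concurvity} $\tau$ in two cases.

If $\alpha$ is irrational, $\tau$ is its Diophantine type,
$$
\tau=\inf\Big\{a:\ \inf_{q\ge1}q^a|q\alpha|_\T>0\Big\}\in[1,\infty].
$$
The number $\alpha$ is {\it badly approximable} if $\inf_qq|q\alpha|_\T>0$.

If $\alpha$ is rational with denominator $q$, periodic points exist and all have period $q$. A periodic point $t_0$ has {\it order} $k\ge0$ if $\phi^q(t)-t$ has a zero of multiplicity $k+1$ there, and it is {\it hyperbolic} if $k=0$. Put $e=2$ if the $\Gamma$-orbit of $t_0$ contains a turning point, and $e=1$ otherwise. If all periodic points have finite order, there are finitely many, and we set
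$$
\tau(t_0)=\frac{2k+1}{e},\qquad \tau=\max_{t_0}\tau(t_0).
$$
Each $\iota_j$ conjugates $\phi$ to $\phi^{-1}$, so $e=2$ forces $k\ge1$. Thus $\tau=1$ if all periodic points are hyperbolic, and $\tau\ge3/2$ otherwise.

\section{Asymptotic theory}
We write $\lesssim$ and $\asymp$ for bounds up to constants. These never depend on $n$, $K_n$, $f$ or $\delta$. Throughout,
$$
s=m-\tfrac12,\qquad h=n^{-1/(2m)},\qquad r_n=h^{2s}=\frac1{nh}=n^{-2s/(2s+1)}.
$$
Define
$$
\cE(f)=n\int g_f^2\,d\mu+\|f\|_m^2,\qquad
R_n(\theta,\mu)=\sup_{f\ne0}\frac{\theta(f)^2}{\cE(f)},\qquad
R_n(\mu)=\sup_\theta R_n(\theta,\mu),
$$
where the last supremum is over all contrasts. These are analogues of the effective resistance of a network; compare Jochmans and Weidner (2019) for discrete covariates. The first result shows that $R_n(\mu)$ is the pointwise minimax rate.

\begin{theorem}\label{all}
There are $c,C>0$, depending only on $D,m,p,\sigma$, such that for every $n$, every design $\mu$ and every contrast $\theta$,
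$$
cR_n(\theta,\mu)\le\inf_{\tilde\theta}\sup E\{\tilde\theta-\theta(f)\}^2
\le\sup E\{\theta(\hat f)-\theta(f)\}^2\le C\{R_n(\theta,\mu)+n^{-1}\}.
$$
The suprema are over the functions and error laws of Section 2.1. The lower bound holds even if $\mu$ is known and the errors are $N(0,\sigma^2)$. Moreover, $R_n(\mu)\ge cr_n$.
\end{theorem}

For fixed designs this principle is known (Li (1982), Donoho (1994)). The passage to a random design uses a rank-one update, in the spirit of Mourtada and Rosasco (2022). If $D=1$ and the density is bounded below on $J$, Lemma \ref{local} gives $R_n(\mu)\asymp r_n$. Thus $r_n$ is the rate available when the other components are known.

\subsection{Covariates on a closed curve}

\begin{theorem}\label{cyc}
Let $\mu$ be a cyclic design.
\begin{enumerate}
\item[(i)] If some iterate of $\phi$ is the identity, then $R_n(\mu)\asymp1$.
\item[(ii)] If $\alpha$ is rational and all periodic points have finite order, then
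$$
R_n(\mu)\asymp\begin{cases}r_n\log n,&\tau=1,\\ n^{-2s/(2s+\tau)},&\tau>1.\end{cases}
$$
\item[(iii)] Let $\alpha$ be irrational. If $\tau=\infty$, assume that $\phi$ is $C^\infty$-conjugate to a rotation. Then
$$
\limsup_{n\to\infty}\frac{\log R_n(\mu)}{\log n}=-\frac{2s}{2s+\tau}.
$$
If $\alpha$ is badly approximable, then $R_n(\mu)\asymp r_n\log n$.
\end{enumerate}
In all three cases $R_n(\mu)/r_n$ is unbounded. The constants depend on the design.
\end{theorem}

For real-analytic profiles, a rational $\alpha$ always falls under (i) or (ii). Hence the only analytic designs left out are those with $\tau=\infty$ and no smooth conjugacy. By Theorem \ref{all}, the estimator (\ref{pen}) attains all these rates without knowing the curve or $\tau$.

Slow rates turn out to be exceptional, whatever the shapes of the two cycles.

\begin{theorem}\label{lag}
Fix two profiles and the law of $T$ as in Section 2.2, and let $\mu^\beta$ be the law of $(\gamma_1(T),\gamma_2(T-\beta))$. For Lebesgue almost every lag $\beta$,
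$$
R_n(\mu^\beta)=n^{-2s/(2s+1)+o(1)}.
$$
\end{theorem}

\subsection{Covariates near a curve}
Now $D\ge2$ is arbitrary. Let $W$ have a law $\mu_0$ on $J^D$ whose marginals have densities bounded below on $J$. Cyclic designs are examples. Let $Z$ be uniform on $[-1,1]^D$ and independent of $W$, and let $\mu_\delta$ be the law of $W+\delta Z$. We say that $\mu_0$ has {\it exact concurvity} if $g_f=0$ holds $\mu_0$-almost surely for some $f$ with $\|f\|_m<\infty$ that has a component nonconstant on $J$.

\begin{theorem}\label{noise}
Uniformly in $0<\delta\le1/4$,
$$
r_n+\frac{R_n(\mu_0)}{1+n\delta^2}\ \lesssim\ R_n(\mu_\delta)\ \lesssim\ r_n+\min\Big\{R_n(\mu_0),\frac1{n\delta^2}\Big\}.
$$
In particular, if $\mu_0$ has exact concurvity, then $R_n(\mu_\delta)\asymp r_n+(1+n\delta^2)^{-1}$, and the univariate rate holds if and only if $\delta^2\gtrsim h$.
\end{theorem}

So the upper bounds of Theorems \ref{cyc} and \ref{lag} persist at every noise level. Under exact concurvity, the factor $\delta^{-2}$ multiplies only the parametric rate $1/n$. Below the threshold $\delta^2\asymp h$ we can find the limit distribution.

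\begin{theorem}\label{clt}
Let $W=\gamma(T)$, where each $\gamma_j:[0,1]\to J$ is a $C^\infty$ diffeomorphism and $T$ has a density $\nu$ bounded away from zero and infinity. Let the design be $\mu_\delta$, and let the errors have a fixed law with variance $\sigma^2$, independent of the covariates. Suppose that $n\delta^2\to\infty$, $\delta^2/h\to0$, $K_n^{2m-1}/n\to\infty$ and $K_n\le n$. Then the finite-dimensional distributions of
$$
\delta\sqrt n\,\Big((\hat f_j-f_j)(\gamma_j(t))-(\hat f_j-f_j)(\gamma_j(0))\Big)_{j=1,\ldots,D},\qquad 0\le t\le1,
$$
converge to those of
$$
\xi(t)=\sqrt3\,\sigma\int_0^t\nu^{-1/2}\diag(\gamma')\,\Pi\,d\mathbb B,\qquad
\Pi=I_D-\frac{\gamma'\gamma'^\top}{|\gamma'|^2},
$$
where $\mathbb B$ is a standard Brownian motion in $\mathbb R^D$.
\end{theorem}

The limit has mean zero and does not involve $m$. Since $\gamma'^\top\Pi=0$, we have $\sum_j\xi_j(t)=0$. For $D=2$ the two limits have correlation $-1$.

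\section{Examples}
We take $m=2$, so that $r_n=n^{-3/4}$. The examples are consequences of the theorems; no simulation is involved.

\subsection{Two seasonal covariates}
Let $\gamma_1(t)=\frac12+\frac14\cos2\pi t$ and $\gamma_2(t)=\gamma_1(t-\beta)$. Then $\phi(t)=t+2\beta$, and $\tau$ is the type of $\beta$. For rational $\beta$ the components are not identifiable. For a quadratic irrational $\beta$ the rate is $n^{-3/4}\log n$. In general the exponent in Theorem \ref{cyc}(iii) is $3/(3+\tau)$, and it takes every value in $[0,3/4]$ on every interval of lags.

Next let $\gamma_2=\gamma_1\circ M$, where $M(t)=t+\epsilon v(t)$, the function $v$ is smooth, even and periodic, and $\epsilon>0$ is small. Then $M(\phi(t))-M(t)=-2\epsilon v(t)$. So the fixed points of $\phi$ are the zeros of $v$, with the same multiplicities.
\begin{center}
\begin{tabular}{l|ccc}
$v(t)$&$\cos2\pi t$&$\sin^22\pi t$&$\cos^22\pi t$\\ \hline
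$\tau$&$1$&$3/2$&$3$\\
order of $R_n(\mu)$&$n^{-3/4}\log n$&$n^{-2/3}$&$n^{-1/2}$
\end{tabular}
\end{center}

\subsection{A banded design}
Let $D=2$, and let $W_1=W_2$ be uniform on $J$. Take $K_n\asymp n^a$ with $1/3<a<1/2$, the range used by Yoshida and Naito (2011), and $\delta=1/K_n$. The cross-product matrix is now banded, and Theorem \ref{clt} applies to the estimator (\ref{pen}). An estimated contrast is asymptotically normal with variance $3\sigma^2|x-x'|K_n^2/(4n)$, and the errors of the two components cancel to first order.

\section{Discussion}
A maximal correlation equal to one says little about how well smooth components can be separated. Among cyclic designs it is compatible with a logarithmic loss, with any polynomial loss, and with nonidentifiability.

The choice of loss matters. Under integrated squared error the univariate rate over the same ball is $n^{-2m/(2m+1)}$, which is smaller than $r_n$. The test functions behind (\ref{res}) below have $L^2$ distance of order one from the constants. In case (iii) of Theorem \ref{cyc}, the integrated risk of a centered component therefore has the same upper exponent as the pointwise risk. It falls short of its own univariate rate even when $\tau=1$.

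Several questions are not settled here. We do not treat noiseless cycles with several maxima, noiseless curves with $D\ge3$ beyond Theorem \ref{all}, or adaptation to $m$. The two bounds in Theorem \ref{noise} need not match when $R_n(\mu_0)\to0$.

\section*{Appendix}
Write $\osc=\sup-\inf$ and $L=\log n$. A dyadic number is an integer power of two. We use two standard properties of splines (Schumaker (2007), Chapters 4 and 6). First, $\cP(u,u)\asymp\|u\|_m^2$ for splines $u$. Second, every $f$ has a spline approximation $f^\circ$ with
\begin{equation}\label{approx}
\|f^\circ\|_m\lesssim\|f\|_m,\qquad \max_j\sup|f_j-f_j^\circ|\lesssim K_n^{-s}\|f\|_m\le n^{-1/2}\|f\|_m.
\end{equation}
We also use two linearization theorems. A $C^\infty$ diffeomorphism of the line is $C^\infty$-conjugate to its linear part near a fixed point with positive multiplier different from one (Sternberg (1957)). An orientation-preserving $C^\infty$ circle diffeomorphism with irrational rotation number of finite type is $C^\infty$-conjugate to a rotation (Yoccoz (1984)).

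\begin{lemma}\label{local}
Let $I$ be an interval of length $\eta$, and let $P$ be the Taylor polynomial of degree $m-1$ of $u\in H^m(I)$ at a point of $I$. Then
\begin{align}
\sup_I|u-P|+\eta\sup_I|u'-P'|&\lesssim\eta^s\|u^{(m)}\|_{L^2(I)},\label{tay}\\
\sup_I|u|+\eta\sup_I|u'|&\lesssim\eta^{-1/2}\|u\|_{L^2(I)}+\eta^s\|u^{(m)}\|_{L^2(I)}.\label{sob}
\end{align}
\end{lemma}
\pf{Lemma \ref{local}} The integral form of the remainder and the Cauchy--Schwarz inequality give (\ref{tay}). For $P$, inequality (\ref{sob}) follows by scaling from the equivalence of norms on polynomials. Combining this with (\ref{tay}) gives it for $u$. $\Box$

\begin{lemma}\label{inv}
Let $v_1,v_2,\ldots$ be independent copies of a vector with $|v|^2\le\kappa$ and $Evv^\top=\Sigma$. Put $A_n=I+\sum_{i\le n}v_iv_i^\top$. Then $EA_n^{-1}\preceq(1+\kappa)(I+n\Sigma)^{-1}$.
\end{lemma}
\pf{Lemma \ref{inv}} Put $M_i=EA_i^{-1}$ and $S=\Sigma/(1+\kappa)$. The Sherman--Morrison formula gives
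$$
A_{i+1}^{-1}\preceq A_i^{-1}-\frac{A_i^{-1}v_{i+1}v_{i+1}^\top A_i^{-1}}{1+\kappa}.
$$
Since $E[(A_i^{-1}-M_i)S(A_i^{-1}-M_i)]\succeq0$, we get
$$
M_{i+1}\preceq M_i-M_iSM_i\preceq(M_i^{-1}+S)^{-1}.
$$
The last step is $1-x\le(1+x)^{-1}$ applied to $M_i^{1/2}SM_i^{1/2}$. By induction, $M_n^{-1}\succeq I+nS$. $\Box$

\medskip
The next three lemmas concern cyclic designs, and $\|\cdot\|$ is the norm of $L^2(\T)$. Put $F=f_1\circ\gamma_1$, $G=f_2\circ\gamma_2$ and $g=F+G$. Then $F\circ\iota_1=F$ and $F\circ\iota_2-F=g\circ\iota_2-g$. Hence $\cE(f)\le1$ implies, for each fixed $\omega\in\Gamma$,
\begin{equation}\label{basic}
\|g\|+\|F\circ\omega-F\|\lesssim n^{-1/2},\qquad \|F\|_{H^m(\T)}\lesssim1.
\end{equation}
The second bound follows from the chain rule and $|\gamma_1'|^{2m}\lesssim|\gamma_1'|$. Exchanging the covariates replaces $\phi$ by $\phi^{-1}$. So every bound proved below for $\osc F=\osc_Jf_1$ also holds for $\osc_Jf_2$.

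A {\it bump of width $w$} is a smooth $\psi\ge0$ on $\T$, supported in an arc of length $O(w)$, with $|\psi^{(l)}|\lesssim w^{-l}$ for $0\le l\le m$. For a function $\Phi$ on $\T$, write $\Phi_{[j]}(x)=\sum_{t:\gamma_j(t)=x}\Phi(t)$.

\begin{lemma}\label{test}
If a bump $\psi$ of width $w$ is supported at distance $\gtrsim d\gtrsim w$ from all turning points, then $\|\psi_{[j]}\|_m\lesssim(wd)^{-s}$. If $\Phi\ge0$ is smooth, nonzero and vanishes near the turning points, then
\begin{equation}\label{LB}
R_n(\mu)\gtrsim\frac{(\max\Phi)^2}{n\|\Phi\circ\phi-\Phi\|^2+\|\Phi_{[1]}\|_m^2+\|\Phi_{[2]}\|_m^2}.
\end{equation}
\end{lemma}
\pf{Lemma \ref{test}} Let $d_j\gtrsim d$ be the distance from the support of $\psi$ to the turning points of $\gamma_j$. On the support $|\gamma_j'|\asymp d_j$, and the $l$th derivative of the local inverse of $\gamma_j$ is $O(d_j^{1-2l})$. The chain rule gives $|\psi_{[j]}^{(l)}|\lesssim(wd_j)^{-l}$ on a set of length $O(wd_j)$. This proves the first claim.

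For the second, take $f=(\Phi_{[1]},-\Phi_{[2]})$. Then $g=\Phi\circ\iota_1-\Phi\circ\iota_2$, so $g\circ\iota_1=\Phi-\Phi\circ\phi$. Also $f_1$ vanishes at the ends of $J$, so $\osc_Jf_1\ge\max\Phi$. $\Box$

\medskip
Each $\gamma_j$ is at most two-to-one. So if $\Phi$ is a sum of pieces with disjoint supports, $\|\Phi_{[j]}\|_m^2$ is at most twice the sum of the corresponding squared norms.

\begin{lemma}\label{per}
In case (ii) of Theorem \ref{cyc}, let $\cE(f)\le1$ and $\Lambda=\sup_J|f_1'|+\sup_J|f_2'|$. Let $I$ be an arc going from a periodic point $t_0$ halfway to the next one. If $t_0$ is hyperbolic, then $\osc_IF\lesssim(r_nL)^{1/2}$. Otherwise,
$$
\osc_IF\lesssim\eta\Lambda+n^{-1/2}\eta^{-\tau(t_0)/2}\qquad(0<\eta<1/2).
$$
\end{lemma}
\pf{Lemma \ref{per}} Write $I=[0,t_*]$ with $t_0=0$. Choose $S\in\{\phi^q,\phi^{-q}\}$ so that $t-S(t)\asymp t^{k+1}$ on $I$.

{\it The case $k=0$.} Put $U=F\circ S-F$. Then $U(0)=0$ and $F(0)-F(t)=\sum_{i\ge0}U(S^it)$. Divide $I$ into equal intervals $I_0\ni0,I_1,\ldots$ of length $\asymp h$. By (\ref{sob}) and (\ref{basic}),
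$$
\sum_l\Big(\sup_{I_l}|U|+h\sup_{I_l}|U'|\Big)^2\lesssim\frac1{nh}+h^{2s}=2r_n.
$$
The points $S^it$ decrease geometrically. Only $O(L)$ of them lie outside $I_0$, with boundedly many in each $I_l$. By the Cauchy--Schwarz inequality they contribute $O((r_nL)^{1/2})$. The others contribute $O(h\sup_{I_0}|U'|)=O(r_n^{1/2})$.

{\it The case $k\ge1$.} If $e=1$, put $H=F$. If $e=2$, choose $\omega\in\Gamma$ taking $t_0$ to a turning point of some $\gamma_j$. Put $H=F\circ\omega$ if $j=1$, and $H=-G\circ\omega$ if $j=2$. In all cases (\ref{basic}) gives
$$
\|H-F\|+\|H\circ S-H\|\lesssim n^{-1/2},\qquad |H'(t)|\lesssim\Lambda t^{e-1}\quad\mbox{on }I.
$$
Averaging over arcs of length $\eta$ shows that $\sup|H-F|\lesssim\eta\Lambda+(n\eta)^{-1/2}$. It is therefore enough to bound $\osc_IH$.

Let $z$ be affine on $[S(t_*),t_*]$ with $z(t_*)=1$ and $z(S(t_*))=2$, and extend it by $z\circ S=z+1$. The images of this arc under the maps $S^i$ have summable lengths, so the oscillation of $\log(S^i)'$ on it is bounded uniformly in $i$. Thus $(S^i)'$ is comparable to the length of the $i$th image. This gives $|z'(t)|\asymp t^{-k-1}$ and $z\asymp t^{-k}$. Regarding $H$ as a function of $z\ge1$, we obtain
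\begin{equation}\label{zc}
|H'(z)|\lesssim\Lambda z^{-1-e/k},\qquad \int_1^\infty|H(z+1)-H(z)|^2z^{-1-1/k}dz\lesssim n^{-1}.
\end{equation}

Let $A(z,w)$ be the mean of $H$ over $[z,z+w]$, where $w\le1$. Given $N\ge1$, let $z^*$ be the first of $z,z+1,\ldots$ that is at least $N$. The intervals preceding $[z^*,z^*+w]$ lie in $[1,N+1]$ and have total length at most $wN$. Telescoping and using (\ref{zc}) gives
\begin{equation}\label{move}
|A(z^*,w)-A(z,w)|\lesssim(nw)^{-1/2}N^{1+1/(2k)}.
\end{equation}
Take $w=1$ and $N=\eta^{-k/e}$. By (\ref{zc}) and (\ref{move}),
$$
|A(z,1)-H(\infty)|\lesssim\eta\Lambda+n^{-1/2}\eta^{-\tau(t_0)/2}.
$$
For dyadic $w\in[\eta,1]$, take $N=(w^{3/4}/\eta)^{k/(k+e)}$ and apply (\ref{move}) to $w$ and $w/2$. The number $\kappa=(2k+1)/(k+e)$ satisfies $1\le\kappa\le\tau(t_0)-1/2$. Therefore
\begin{align*}
|A(z,w)-A(z,w/2)|&\lesssim\Lambda wN^{-1-e/k}+(nw)^{-1/2}(w^{3/4}/\eta)^{\kappa/2}\\
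&\le\eta\Lambda w^{1/4}+n^{-1/2}\eta^{1/8-\tau(t_0)/2}.
\end{align*}
Sum over these $O(\log(1/\eta))$ values of $w$. Since $|H(z)-A(z,w)|\lesssim\eta\Lambda$ for $w\le\eta$, the result follows. $\Box$

\begin{lemma}\label{rot}
Suppose that $\phi(t)=t+\alpha$ and $\inf_qq^a|q\alpha|_\T>0$ for some $a\ge1$. If $\cE(f)\le1$, then $(\osc F)^2\lesssim n^{-2s/(2s+a)}L$.
\end{lemma}
\pf{Lemma \ref{rot}} Put the origin at a turning point of $\gamma_1$. Let $\eta\asymp n^{-1/(2s+a)}$ be a power of $1/4$, so that $\eta^{-a}/n\asymp\eta^{2s}$. Let $U=F\circ\phi-F$. Choose $\chi\in C_c^\infty(-1/2,1/2)$ with integral one and vanishing moments of orders $1,\ldots,2m$. Put $\chi_w=w^{-1}\chi(\cdot/w)$ and $\zeta_w=\chi_{w/2}-\chi_w$. With $w$ running over dyadic numbers,
$$
F=(F-\chi_\eta*F)+\sum_{\eta<w\le\sqrt\eta}\zeta_w*F+\chi_{\sqrt\eta}*F.
$$
The first term is $O(\eta^s)$ by (\ref{tay}) and (\ref{basic}).

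For the last term, note that $\hat U(l)=(e^{2\pi{\rm i}l\alpha}-1)\hat F(l)$. The points $l\alpha$, $|l|\le M$, are $\gtrsim M^{-a}$ apart, so $\sum_{0<|l|\le M}|l\alpha|_\T^{-2}\lesssim M^{2a}$. Since $\hat\chi$ decays rapidly,
$$
\sup|\chi_{\sqrt\eta}*F-\hat F(0)|^2\lesssim\|U\|^2\sum_{l\ne0}\frac{|\hat\chi(\sqrt\eta\,l)|^2}{|l\alpha|_\T^2}\lesssim\frac{\eta^{-a}}n.
$$

Each middle term will be moved along the orbit towards the turning point. Fix $t$ and $w$, and put $d=\eta/w\in[\sqrt\eta,1)$. Let $Q$ be the first continued fraction denominator of $\alpha$ with $Q\ge4/d$. The preceding denominator $q$ satisfies $1/(2Q)<|q\alpha|_\T<1/Q$, so $Q\lesssim d^{-a}$. The points $i\alpha$, $0\le i<Q$, are at least $1/(2Q)$ apart and meet every closed arc of length $3/Q$. Choose $0\le N_w<Q$ with $t+N_w\alpha\in[d,2d]$ modulo one. Then
\begin{equation}\label{split}
\zeta_w*F(t)=\zeta_w*F(t+N_w\alpha)-\sum_{0\le i<N_w}\zeta_w*U(t+i\alpha).
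\end{equation}

The sum in (\ref{split}) acts on $U$ by a Fourier multiplier $\hat\zeta_1(wl)D_w(l)$, where $|D_w(l)|\le\min(Q,|l\alpha|_\T^{-1})$. The sum of $|D_w(l)|^2$ over any $Q$ consecutive integers is $O(Q^2)$. Hence
$$
\sum_l|\hat\zeta_1(wl)||D_w(l)|^2\lesssim Q^2+Q/w\lesssim d^{-2a}+d^{-a}/w\lesssim\eta^{-a}.
$$
Also $\sum_w|\hat\zeta_1(wl)|\lesssim1$, because $\hat\zeta_1(0)=0$. By the Cauchy--Schwarz inequality, the multiplier summed over $w$ has squared $\ell^2$ norm $O(L\eta^{-a})$. These sums therefore contribute $O(L^{1/2}\eta^{-a/2}\|U\|)=O(L^{1/2}\eta^s)$ in total.

The first term on the right of (\ref{split}) involves $F$ on an arc of length $w$ inside $[d/2,3d]$. There $|\gamma_1'|\lesssim d$, so the image $I_w$ of this arc has length $O(\eta)$. Let $P$ be the Taylor polynomial of $f_1$ on $I_w$. The derivatives of $P\circ\gamma_1$ up to order $2m$ are bounded, and $\zeta_w$ annihilates polynomials of degree at most $2m$. By (\ref{tay}),
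$$
|\zeta_w*F(t+N_w\alpha)|\lesssim w^{2m}+\eta^s\|f_1^{(m)}\|_{L^2(I_w)}.
$$
The numbers $d$ are distinct and dyadic, so the intervals $I_w$ have bounded overlap. The sum over $w$ is thus $O(\eta^m+L^{1/2}\eta^s)$. $\Box$

\medskip
The last lemma adapts to our family an idea used by Tsujii (1992) for families $\phi+\beta$.

\begin{lemma}\label{tongue}
Let $\phi_\beta$ be a smooth family of lifts of orientation-preserving circle diffeomorphisms, with rotation numbers $\alpha(\beta)$. Suppose that $\partial_\beta\phi_\beta\ge1$ and that $\log\phi_\beta'$ has variation at most $V$ on $\T$. For a reduced fraction $\ell/q$ and $\epsilon\le1/(2q^2)$, the set $\{\beta:0<|\alpha(\beta)-\ell/q|\le\epsilon\}$ has measure at most $4e^V\epsilon$.
\end{lemma}
\pf{Lemma \ref{tongue}} Let $\beta_+$ be the largest parameter with rotation number $\ell/q$, and put $S=\phi_{\beta_+}$. Then $S^q(t)\ge t+\ell$, with equality on a periodic orbit. This orbit divides $\mathbb R$ into intervals, $q$ per period, and $S$ moves each of them by $\ell$ places. Let $Y$ map one interval affinely and increasingly onto $[0,1]$. Extend it by $Y(S^it+l)=Y(t)+i\ell+lq$ for $0\le i<q$ and $l\in\mathbb Z$. Then $Y$ is an increasing homeomorphism and $Y\circ S\ge Y+\ell$. On each interval $I$, the oscillation of $\log Y'$ is at most $V$, so $Y'\ge e^{-V}/|I|$.

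Let $\beta=\beta_++x$ satisfy $0<\alpha(\beta)-\ell/q\le\epsilon$, and let $(t_i)$ be an orbit of $\phi_\beta$. The sequence $z_i=Y(t_i)-i\ell$ is nondecreasing. Its average increase per block of $q$ steps is $q^2(\alpha(\beta)-\ell/q)\le1/2$. So, asymptotically, $\lfloor z_i\rfloor$ is constant on at least half of the blocks.

In such a block, $S(t_i)$ and $t_{i+1}\ge S(t_i)+x$ lie in the same interval, and each interval modulo one occurs once. The increase over the block is then at least $e^{-V}x\sum_I|I|^{-1}\ge e^{-V}xq^2$. Thus $x\le2e^V\epsilon$. The parameters with $\alpha(\beta)<\ell/q$ are treated symmetrically. $\Box$

\medskip
We turn to the theorems of Section 3.

\pf{Theorem \ref{all}} On splines define
$$
\langle u,v\rangle_n=\sum_ig_u(x_i)g_v(x_i)+\cP(u,v),
$$
and let $\hat\rho$ represent $\theta$ in this inner product. Put $e_i=g_f(x_i)-g_{f^\circ}(x_i)$. The normal equations give
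\begin{equation}\label{err}
\theta(\hat f)-\theta(f^\circ)=\Xi(\hat\rho),\qquad \Xi(u)=\sum_ig_u(x_i)(\varepsilon_i+e_i)-\cP(u,f^\circ).
\end{equation}
By (\ref{approx}), $\sum e_i^2+\cP(f^\circ,f^\circ)\lesssim1$. Hence, for any spline $u$ depending only on the covariates,
\begin{equation}\label{Xi}
E[\Xi(u)^2\,|\,x_1,\ldots,x_n]\lesssim\langle u,u\rangle_n.
\end{equation}
In a $\cP$-orthonormal basis, the vectors representing $u\mapsto g_u(x)$ are uniformly bounded, by (\ref{sob}) with $\eta=1$. Lemma \ref{inv} gives
$$
E\langle\hat\rho,\hat\rho\rangle_n\lesssim\sup_{u\ {\rm spline}}\frac{\theta(u)^2}{n\int g_u^2d\mu+\cP(u,u)}\lesssim R_n(\theta,\mu).
$$
Since $|\theta(f^\circ)-\theta(f)|\lesssim n^{-1/2}$, the upper bound follows.

If $\cE(f)=1$, then $f$ and $-f$ are admissible, and under Gaussian errors their Kullback--Leibler divergence is at most $2/\sigma^2$. The two-point bound (Tsybakov (2009), Theorem 2.2) shows that the minimax risk is $\gtrsim\theta(f)^2$.

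Finally, $J$ contains $\lfloor1/h\rfloor$ disjoint open intervals of length $h/2$. One of them has mass $O(h)$ under the first marginal. A rescaled smooth function $f_1$ of height one on that interval, with the other components zero, has $\cE(f)\lesssim nh+h^{-2s}=2/r_n$. $\Box$

\pf{Theorem \ref{cyc}} We may take $n$ large.

{\it Case (i).} Let $\phi^q$ be the identity. Take a narrow bump $\psi$ at a point whose orbit avoids the turning points, and put $\Phi=\sum_{i=0}^{q-1}\psi\circ\phi^i$. Then $\Phi\circ\phi=\Phi$, and (\ref{LB}) gives $R_n\gtrsim1$. The reverse bound follows from (\ref{sob}).

{\it Case (ii), upper bounds.} Let $\cE(f)\le1$. Finitely many arcs of Lemma \ref{per} cover $\T$, which settles $\tau=1$. For $\tau>1$, put $\Omega=\osc_Jf_1+\osc_Jf_2$ and $\eta_0=n^{-1/(2s+\tau)}$. Lemma \ref{per} with $\eta=\epsilon\eta_0$ gives
$$
\Omega\lesssim\epsilon\eta_0\Lambda+\epsilon^{-\tau/2}\eta_0^s+(r_nL)^{1/2}.
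$$
Applying (\ref{sob}) to $f_j$ minus a constant gives $\eta_0\Lambda\lesssim\Omega+\eta_0^s$. For a small fixed $\epsilon$, the first term is absorbed into the left side. Since $r_nL\lesssim\eta_0^{2s}$, we obtain $\Omega\lesssim\eta_0^s$.

{\it Case (ii), lower bound for $\tau>1$.} Let $\tau(t_0)=\tau$. Take a bump $\psi$ of height one and width $w$ supported in $t_0+[w,2w]$, and put $\Phi=\sum_{i=0}^{q-1}\psi\circ\phi^i$. Then $\Phi\circ\phi-\Phi=\psi\circ\phi^q-\psi$. This is $O(w^k)$ and is supported on a set of length $O(w)$. Each bump is at distance $\gtrsim w^{e-1}$ from the turning points. By Lemma \ref{test},
$$
R_n\gtrsim(nw^{2k+1}+w^{-2es})^{-1}.
$$
Now take $w^e=\eta_0$.

{\it Case (ii), lower bound for $\tau=1$.} No turning point is periodic. Choose a nonperiodic $t_0$ whose orbit $t_i=\phi^i(t_0)$, $i\in\mathbb Z$, avoids the turning points. A small arc around $t_0$ has disjoint images, all at distance $\gtrsim1$ from the turning points. The numbers $\lambda_i=(\phi^i)'(t_0)$ decay exponentially as $|i|\to\infty$, and $\lambda_{i+1}\asymp\lambda_i$.

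For dyadic $w\in[h,h^{1/2}]$, let $\psi_w$ be a bump of width $w$ with $\psi_w(t_0)=1$. Sternberg's theorem at the two limiting periodic orbits shows that $\psi_w\circ\phi^{-i}$ is a bump of width $w\lambda_i$, uniformly in $i$ and $w$. Let $\mathcal N_w$ be the largest interval of integers containing $0$ on which $w\lambda_i\ge h$. Put
$$
\Phi=\sum_w\sum_{i\in\mathcal N_w}\psi_w\circ\phi^{-i}.
$$
Then $\Phi(t_0)\asymp L$. In $\Phi\circ\phi-\Phi$, each inner sum telescopes to two bumps of width $\asymp h$, and each $t_i$ carries boundedly many of these. Hence $\|\Phi\circ\phi-\Phi\|^2\lesssim Lh$. The function $\Phi$ is supported near $O(L)$ points $t_i$. At each of them the widths are at least $h$ and increase geometrically, so $\|\Phi_{[j]}\|_m^2\lesssim Lh^{-2s}$. Now (\ref{LB}) gives $R_n\gtrsim L^2/(Lnh+Lh^{-2s})=Lr_n/2$.

{\it Case (iii).} By Yoccoz's theorem, or by assumption, a smooth change of the variable $t$ makes $\phi(t)=t+\alpha$. The conditions of Section 2.2 are preserved. Since $\iota_1\circ\phi=\phi^{-1}\circ\iota_1$, the continuous map $\iota_1(t)+t$ is invariant under $\phi$, and so it is constant. After a translation, $\iota_1(t)=-t$ and $\iota_2(t)=\alpha-t$. The turning points are then $0$, $1/2$, $\alpha/2$ and $(\alpha+1)/2$. The upper bounds follow from Lemma \ref{rot}, or from $R_n\lesssim1$ if $\tau=\infty$.

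Let $|q\alpha|_\T\le1/8$. Fix a bump $\psi$ of height one supported in $[1/8,3/8]$, and put $\Phi(t)=\psi(qt)$. Then $|\Phi\circ\phi-\Phi|\lesssim|q\alpha|_\T$. For every turning point $z$, the number $qz$ is within $1/16$ of $\frac12\mathbb Z$. So $\Phi$ consists of $q$ disjoint bumps of width $1/q$, and the $l$th closest to the turning points is at distance $\gtrsim l/q$. Thus $\|\Phi_{[j]}\|_m^2\lesssim\sum_l(l/q^2)^{-2s}\lesssim q^{4s}$, and
\begin{equation}\label{res}
R_n\gtrsim\big(n|q\alpha|_\T^2+q^{4s}\big)^{-1}.
\end{equation}
If $0<a<\tau$, infinitely many $q$ satisfy $|q\alpha|_\T\le q^{-a}$. For $n=\lceil q^{4s+2a}\rceil$ we get $R_n\gtrsim n^{-2s/(2s+a)}$, which proves the formula for the exponent. For $n=\lceil q^{4s}|q\alpha|_\T^{-2}\rceil$ we get $R_n/r_n\gtrsim(q|q\alpha|_\T)^{-4s/(2s+1)}$. This is unbounded unless $\alpha$ is badly approximable.

Finally let $\alpha$ be badly approximable. Put $t_i=1/4+i\alpha$, and let $d_i$ be the distance from $t_i$ to the turning points. For a turning point $z$, the number $4(t_i-z)$ equals $4i\alpha$ or $(4i-2)\alpha$ modulo one. Since also $d_0>0$, we have $d_i\gtrsim1/(1+|i|)$. Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\psi(0)=1$. With $N$ running over the dyadic numbers in $[1,h^{-1/3}]$, put
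$$
\Phi(t)=\sum_N\sum_{|i|<N}\Big(1-\frac{|i|}N\Big)\psi\Big(\frac{t-t_i}{Nh}\Big).
$$
The widths are at most $h^{2/3}$. The centers are $\gtrsim h^{1/3}$ from each other and from the turning points. So bumps with different centers are disjoint, and $\Phi(t_0)\asymp L$.

Near $t_i$, the $L^2$ norm of $\Phi\circ\phi-\Phi$ is $\lesssim\sum_{N\ge|i|}N^{-1}(Nh)^{1/2}\lesssim\{h/(1+|i|)\}^{1/2}$. Therefore $\|\Phi\circ\phi-\Phi\|^2\lesssim Lh$. By Lemma \ref{test},
$$
\|\Phi_{[j]}\|_m^2\lesssim h^{-2s}\sum_{|i|\le h^{-1/3}}\{(1+|i|)d_i\}^{-2s}.
$$
The points with $M\le1+|i|<2M$ are $\gtrsim1/M$ from each other and from the turning points. Their part of the last sum is $\lesssim\sum_ll^{-2s}\lesssim1$. Thus $\|\Phi_{[j]}\|_m^2\lesssim Lh^{-2s}$, and (\ref{LB}) gives $R_n\gtrsim Lr_n$. $\Box$

\pf{Theorem \ref{lag}} In terms of lifts, the return map is $\phi_\beta(t)=\beta+\iota_2(\iota_1(t)-\beta)$. Since $\iota_2'<0$, we have $\partial_\beta\phi_\beta>1$. For each reduced fraction $\ell/q$, the equation $\phi_\beta^q(t)=t+\ell$ therefore defines a smooth periodic function $\beta=\beta_{\ell/q}(t)$. Implicit differentiation shows that the periodic point $t$ is hyperbolic exactly when $\beta_{\ell/q}'(t)\ne0$. By Sard's theorem, almost every $\beta$ with rational rotation number falls under Theorem \ref{cyc}(ii) with $\tau=1$.

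For $\beta\in[0,1]$ the rotation numbers are bounded, so only $O(q)$ fractions with denominator $q$ are relevant. Apply Lemma \ref{tongue} with $\epsilon=q^{-2-a}$, for $a>0$ and large $q$. The measures are summable. By the Borel--Cantelli lemma, applied along a sequence $a\downarrow0$, almost every $\beta$ with irrational rotation number has $\tau=1$. Theorem \ref{cyc} and $R_n\gtrsim r_n$ complete the proof. $\Box$

\pf{Theorem \ref{noise}} We have $|g_f(W+\delta Z)-g_f(W)|\lesssim\delta\|f\|_m$. So $\cE(f)$ under $\mu_\delta$ is at most a constant times $1+n\delta^2$ times its value under $\mu_0$. With Theorem \ref{all}, this gives the lower bound.

Let $\cE(f)\le1$ under $\mu_\delta$. For $w\in J$, let $\bar f_j(w)$ and $v_j(w)$ be the mean and variance of $f_j$ on the window $[w-\delta,w+\delta]$. Conditioning on $W$ gives
\begin{equation}\label{dec}
\int g_{\bar f}^2\,d\mu_0+\sum_jEv_j(W_j)=\int g_f^2\,d\mu_\delta\le n^{-1}.
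\end{equation}
In particular $\int_Jv_j\lesssim1/n$. Fix $j$, and divide $J$ into equal intervals of length between $\delta/4$ and $\delta/2$. Choose $w_l$ in the $l$th interval so that $\sum_lv_j(w_l)\lesssim1/(n\delta)$. For $x$ in the $l$th interval, apply (\ref{sob}) to $f_j-\bar f_j(w_l)$ on a subinterval of the window of length $\min(h,\delta)$. This gives
\begin{equation}\label{pt}
|f_j(x)-\bar f_j(w_l)|^2\lesssim r_n+\frac1{n\delta}.
\end{equation}
Consecutive windows overlap in length at least $\delta$, so
$$
|\bar f_j(w_{l+1})-\bar f_j(w_l)|^2\lesssim v_j(w_l)+v_j(w_{l+1}).
$$
Summing the $O(1/\delta)$ increments by the Cauchy--Schwarz inequality gives $(\osc_Jf_j)^2\lesssim r_n+1/(n\delta^2)$.

Next, $\bar f$ extends from $J$ to $[0,1]$ with $\|\bar f\|_m\lesssim1$. By (\ref{dec}), $(\osc_J\bar f_j)^2\lesssim R_n(\mu_0)$. It remains to show that $\osc_Jf_j\lesssim\osc_J\bar f_j+h^s$. For $\delta\ge h$ this follows from (\ref{pt}). For $\delta<h$, let $P$ be the Taylor polynomial of $f_j$ at $x\in J$, and let $I\subset J$ be an interval of length $h/2$ containing $x$. By (\ref{tay}), $\bar f_j=\bar P+O(h^s)$ on $I$. Inverting the window average on polynomials gives $P=\bar P+\sum_{1\le l<m}c_l\delta^l\bar P^{(l)}$, with absolute constants $c_l$. Since $h^l|\bar P^{(l)}(x)|\lesssim\osc_I\bar P$, we get $|f_j(x)-\bar f_j(x)|\lesssim\osc_J\bar f_j+h^s$, as required.

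Under exact concurvity $R_n(\mu_0)\asymp1$, and the two bounds match. $\Box$

\pf{Theorem \ref{clt}} Put $c_n=(n\delta^2)^{-1/2}$. Then $c_n\to0$ and $r_n+1/(n\delta)=o(c_n^2)$. By the Cram\'er--Wold device, it suffices to treat
$$
\theta(f)=\sum_j\int_0^1\omega_j\,(f_j\circ\gamma_j)'\,dt,
$$
where the $\omega_j$ are step functions. With $a=(\omega_j\gamma_j')_j$, we must show that $\{\theta(\hat f)-\theta(f)\}/c_n$ converges to the centered normal law with variance $3\sigma^2\int|\Pi a|^2/\nu$.

{\it Step 1: reduction of the functional.} Let $\cE(u)\le1$. Define $\bar u_j$, $v_j$ and $w_l$ from $u$ as in the preceding proof, and put
$$
\tilde u_j(x)=\frac34\int_{-1}^1u_j(x+\delta z)(1-z^2)\,dz,\qquad\mbox{so that}\qquad \tilde u_j'(x)=\frac3\delta E[Z_ju_j(x+\delta Z_j)].
$$
Then $|\tilde u_j-\bar u_j|+\delta|\tilde u_j'|\lesssim v_j^{1/2}$, and hence $\|\tilde u_j'\|_{L^2(J)}\lesssim c_n$. Comparing with the values at $w_l$ and using (\ref{pt}) gives $\sup_J|u_j-\tilde u_j|=o(c_n)$.

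By (\ref{dec}), the function $\tilde g=\sum_j\tilde u_j\circ\gamma_j$ has $L^2$ norm $O(\delta c_n)$, and its derivative has norm $O(c_n)$. Thus $\sup|\tilde g|\lesssim\delta^{1/2}c_n$. Write $a=\Pi a+\lambda\gamma'$, where the scalar function $\lambda$ has bounded variation. Integration by parts gives $\int\lambda\tilde g'=o(c_n)$. With $\nabla_u=(\tilde u_j'\circ\gamma_j)_j$, we conclude that, uniformly in $u$,
\begin{equation}\label{red}
\theta(u)=\int_0^1(\Pi a)^\top\nabla_u\,dt+o(c_n),\qquad \|\nabla_u\|_{L^2}\lesssim c_n.
\end{equation}

{\it Step 2: an approximate representer.} Fix $\eta>0$. Choose a smooth vector function $\zeta$ orthogonal to $\gamma'$ with $\|\nu\zeta/3-\Pi a\|_{L^2}\le\eta$. Define $\psi_j(\gamma_j(t))=\int_0^t\zeta_j\gamma_j'$, and extend $\psi_j$ smoothly to $[0,1]$. Then $g_\psi$ vanishes on the curve. By (\ref{approx}) and Taylor's formula, uniformly in $T$ and $Z$,
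\begin{equation}\label{lin}
g_{\psi^\circ}(\gamma(T)+\delta Z)=\delta Z^\top\zeta(T)+o(\delta).
\end{equation}
Let $\langle\cdot,\cdot\rangle=E\langle\cdot,\cdot\rangle_n$, with norm $|\cdot|_*$, and let $\rho$ represent $\theta$ on splines in this inner product. If $u$ is a spline with $|u|_*\le1$, then $\cE(u)\lesssim1$, and (\ref{lin}) gives
$$
\langle c_n^2\psi^\circ,u\rangle=\delta^{-1}E[Z^\top\zeta(T)\,g_u(\gamma(T)+\delta Z)]+o(c_n)=\frac13\int_0^1\nu\,\zeta^\top\nabla_u\,dt+o(c_n).
$$
By (\ref{red}), $|\rho|_*\lesssim c_n$ and $|\rho-c_n^2\psi^\circ|_*\le\{C\eta+o(1)\}c_n$, where $C$ does not depend on $\eta$.

{\it Step 3: the empirical inner product.} If $|u|_*\le1$, then $g_u$ has a bounded Lipschitz constant. Put $r=\max(\delta,n^{-1/3})$. Around any point of the support of $\mu_\delta$, a ball of radius $O(r)$ has mass $\gtrsim r$. Hence $|g_u|\lesssim r+(nr)^{-1/2}\lesssim r$ on the support.

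In a basis orthonormal for $\langle\cdot,\cdot\rangle$, the matrix $A$ of $\langle\cdot,\cdot\rangle_n$ therefore satisfies $A-I=\sum_iY_i$. The $Y_i$ are independent and centered, and $\|Y_i\|\le b$ and $\|\sum_iEY_i^2\|\le b$ for some $b\lesssim r^2$. The matrix Bernstein inequality (Tropp (2012), Theorem 1.4) gives
$$
P(\|A-I\|\ge x)\le2D(K_n+p)\exp\{-x^2/(2b+2bx/3)\}.
$$
Since $r\lesssim n^{-1/(4m)}$ and $K_n\le n$, we have $\|A-I\|=o_P(1)$. So the norm of $\hat\rho-c_n^2\psi^\circ$ in $\langle\cdot,\cdot\rangle_n$ is at most $\{C\eta+o_P(1)\}c_n$.

{\it Step 4: the limit.} By (\ref{Xi}), the difference between $\Xi(\hat\rho)/c_n$ and $c_n\Xi(\psi^\circ)$ has conditional second moment $O(\eta^2)+o_P(1)$. Moreover $\max_i|e_i|=o(n^{-1/2})$ and $\cP(\psi^\circ,f^\circ)=O(1)$. Thus (\ref{lin}) and the central limit theorem give
$$
c_n\Xi(\psi^\circ)=\frac1{\sqrt n}\sum_{i=1}^nZ_i^\top\zeta(T_i)\varepsilon_i+o_P(1)\xrightarrow{D}N\Big(0,\frac{\sigma^2}3\int_0^1\nu|\zeta|^2\Big),
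$$
where $x_i=\gamma(T_i)+\delta Z_i$. As $\eta\to0$, this variance tends to $3\sigma^2\int|\Pi a|^2/\nu$. The theorem follows from (\ref{err}), since $\theta(f^\circ)-\theta(f)=o(c_n)$. $\Box$

\end{document}
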